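# A Sharp Training-Error Threshold for Memorization in Stochastic Interpolation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Lin and Yu (2026) showed that, under margin and concentrability assumptions, an Euler sampler with bounded training error returns training samples as the step size $h$ tends to zero. This paper replaces those assumptions by smoothness of the estimation error and finds the exact order of training error that forces memorization. For errors of Hölder order $m\ge1$ in dimension $d$, the threshold is

$$\big(\log(1/h)\big)^{-1-\min\{d/m,\;2/(m-1)\}},$$

with an extra factor $(\log\log(1/h))^d$ when $d(m-1)=2m$. Below this order, every model reproduces the oracle's output from the same random seed. Above it, a model can generate any prescribed distribution on a given ball, provided its smoothness constant is large enough. Both statements hold for every finite training set, for the deterministic sampler and for the stochastic sampler of Li et al.

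## 1 Introduction

Diffusion and flow models trained on small data sets often copy their training samples (Yoon et al. 2023; Somepalli et al. 2023). A common explanation is that the minimizer of the training objective is a copying model, and that a nearly optimal network inherits this behavior. The explanation leaves open how close to optimal the network must be. The objective sees only Gaussian clouds around the training samples, and sampling trajectories are observed to leave these clouds (Song et al. 2025).

Attraction to the training set under the exact minimizer has been studied in detail (Baptista et al. 2025; Liu and Zuazua 2025). Results for inexact models assume uniformly small denoiser error (Wan et al. 2025) or control the error along the generated path (Liao 2026). Liao also displaces the endpoint with an error of size $1/t$, which has infinite training error. Li, Lin and Yu (2026) work directly with the training error $\mathcal L$. Their Theorems 4 and 6 bound the distance to the training set by a quantity of order $\sqrt h+\sqrt{\Gamma h\log(1/h)\mathcal L}$. Besides margin conditions, they assume *concentrability*: the law of each iterate is at most $\Gamma$ times the interpolation marginal. This excludes by hypothesis the possibility that the sampler leaves the clouds.

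General stability results do not locate the threshold either. Grönwall estimates (Benton, Deligiannidis and Doucet 2023) lose a factor $h^{-\Lambda}$ for a Lipschitz constant $\Lambda/t$. Huang, Huang and Lin (2024) avoid exponential losses by interpolation, for twice differentiable scores and with early stopping. Cont (2026) assumes bounded compression of the learned flow. The counterexamples of Zhou (2026) make moments diverge through rare trajectories, while typical samples are unaffected.

In this paper we determine the threshold up to constant factors, including its dependence on the smoothness constant. The proofs adapt three known ideas. Compressing mass before moving it comes from work on vanishing geodesic distance (Michor and Mumford 2005; Jerrard and Maor 2019). Dyadic merging comes from branched transport (Xia 2003). Following the logarithm of the distance between two trajectories comes from Crippa and De Lellis (2008).

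Our contributions are the following.

- We prove that training error below an explicit threshold forces memorization, with no assumption on margins, selector stability or concentrability.
- We construct models with training error of the threshold order that approximate an arbitrary target law. Hence concentrability cannot be dropped from the bounds of Li et al., even when the training error tends to zero.
- We identify a transition in the threshold at smoothness $m=d/(d-2)$ and find the exact logarithmic correction there.

## 2 Preliminary: Stochastic Interpolation

Let $\mathcal X=\{X_1,\dots,X_n\}\subset\mathbb R^d$ consist of distinct points. We use the stochastic interpolant (Albergo, Boffi and Vanden-Eijnden 2023) for which Li et al. state their rates:

$$(1-t)X+t\,\xi+\sqrt{t(1-t)}\,\xi'.$$

Here $X$ is uniform on $\mathcal X$, the vectors $\xi,\xi'$ are standard Gaussian, and all three are independent. Its marginal is $\rho_t=\frac1n\sum_i\mathcal N((1-t)X_i,tI_d)$.

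Generation runs from $t=1$ to $t=0$ with drift $F^*=b^*-\zeta\nabla\log\rho_t$ and noise coefficient $\sqrt{2\zeta}$. Here $b^*$ is the oracle velocity and $\zeta(t)=\sigma\sqrt{t(1-t)}$ for a fixed $\sigma\ge0$. The process has marginals $\rho_t$, and it is deterministic when $\sigma=0$.

### 2.1 Setting and Notation

Let $h=1/K$, $t_k=kh$, $\alpha_k=1-t_k$ and $\zeta_k=\zeta(t_k)$. Let $\bar X_k(z)$ be the average of the $X_i$ with weights proportional to $\exp(-\|z-\alpha_kX_i\|^2/2t_k)$. The closed form of the oracle drift is

$$z-hF_k^*(z)=r_kz+q_k\bar X_k(z),\qquad r_k=1-\frac{1/2+\zeta_k}{k},\qquad q_k=\frac{(1+t_k)/2+\zeta_k\alpha_k}{k}.$$

A learned drift $\widehat F_k=F_k^*+\epsilon_k$ defines the Euler sampler

$$Z_{k-1}=r_kZ_k+q_k\bar X_k(Z_k)-h\epsilon_k(Z_k)+\sqrt{2\zeta_kh}\,\xi_k,\qquad k=K,\dots,1,\tag{1}$$

where $Z_K,\xi_K,\dots,\xi_1$ are independent standard Gaussians. The oracle sampler $Z_k^*$ has $\epsilon=0$ and uses the same Gaussians. As in Li et al., the training error is

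$$\mathcal L(\epsilon)=h\sum_{k=1}^K\int\|\epsilon_k\|^2\,d\rho_{t_k}.$$

For real $a\ge1$, let $[f]_a$ be the Hölder constant of $\nabla^lf$ with exponent $a-l$, where $l=\lceil a\rceil-1$. Thus $[f]_1$ is the Lipschitz constant. The distance $d_{\rm BL}$ between two laws is the largest difference of expectations over 1-Lipschitz functions with values in $[0,1]$.

Constants $c,C>0$ may depend on $\mathcal X,d,\sigma$, the smoothness order $m$, and the fixed parameters of a statement. They never depend on $h$, $\epsilon$, or the smoothness constant $\Lambda$.

## 3 Oracle Generation under Euler Sampling

We first describe the oracle without margin conditions. Put $s_k=\prod_{j=k+1}^Kr_j$.

**Proposition 1.**

*(a) For small $h$ and $1\le k\le K$, we have $c\sqrt{t_k}\le s_{k-1}\le s_k\le C\sqrt{t_k}$, and $Z_k^*/s_k$ has density at most 1.*

*(b) For every $\delta>0$ there is $R$ such that, for all small $h$, the events*

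$$\mathcal A_i=\{\|Z_k^*-\alpha_kX_i\|\le Rs_k\text{ for all }0\le k\le K\}$$

*satisfy $\mathbb P(\bigcup_i\mathcal A_i)\ge1-\delta$.*

The oracle output therefore lies at distance of order exactly $\sqrt h$ from $\mathcal X$. The next observation explains why we look for an alternative to concentrability.

**Proposition 2.** *For every $\mathcal X$ and $K\ge2$, the density of $Z^*_{K-1}$ with respect to $\rho_{t_{K-1}}$ is unbounded.*

So concentrability fails for the oracle itself. When it does hold, its case $k=1$ already places $Z_1$ within $O(\sqrt h)$ of the training set with high probability.

## 4 Generation under Estimation Error

Our only hypothesis concerns smoothness.

**Assumption 1.** *For given real numbers $m\ge1$ and $\Lambda\ge1$, the error is $(m,\Lambda)$-regular:*

$$[\epsilon_k]_a\le\Lambda\,t_k^{-(a+1)/2}\qquad\text{for all }1\le a\le m,\ 1\le k\le K.$$

The power of $t_k$ matches the scale of the clouds, which have width $\sqrt t$ and velocities of order $1/\sqrt t$. For $m=1$ the assumption is a Lipschitz bound $\Lambda/t$.

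Set $S=\log(1/h)$, $N=\Lambda S$ and $p=2+d/m$. The threshold is

$$\mathcal L_\star=\frac{\Psi(N)}{S},\qquad
\Psi(N)=\begin{cases}N^{-d/m},&d<p,\\ N^{-d/m}(\log N)^d,&d=p,\\ N^{-2/(m-1)},&d>p.\end{cases}$$

The first case always applies if $m=1$ or $d\le2$. For $d\ge3$, the transition is at $m=d/(d-2)$.

### 4.1 Memorization below the Threshold

**Theorem 1.** *For all $\delta,\eta\in(0,1)$ there are $C$ and $h_0>0$ such that, for $h\le h_0$, $\Lambda\ge1$ and every $(m,\Lambda)$-regular error,*

$$\mathbb P\big(\|Z_0-Z_0^*\|>\eta\sqrt h\big)\le\delta+C\Big(\frac{\mathcal L(\epsilon)}{\mathcal L_\star}\Big)^{1/p}.$$

A model well below the threshold thus selects the same training sample as the oracle. It even reproduces the oracle's displacement of order $\sqrt h$ from that sample.

### 4.2 Arbitrary Generation above the Threshold

Fix any $\kappa>0$ if $\sigma=0$, and let $\kappa=1/(4d+8)$ if $\sigma>0$.

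**Theorem 2.** *For every $M\ge1$ there is $\Lambda_0\ge1$ with the following property. Let $\mu$ be a probability measure on $\{\|z\|\le M\}$ and let $\delta\in(0,1)$. There are $C$ and $h_0>0$ such that, whenever $h\le h_0$ and $\Lambda_0\le\Lambda\le h^{-\kappa}$, some $(m,\Lambda)$-regular error satisfies*

$$\mathcal L(\epsilon)\le C\mathcal L_\star,\qquad d_{\rm BL}(\operatorname{Law}(Z_0),\mu)\le\delta .$$

*Each $\epsilon_k$ can be taken to be the gradient of a smooth, compactly supported function.*

The construction merges the samples in each cloud into a few tiny cubes. Moving a cube requires an error supported only on that cube. This costs little under $\rho_t$, although the cubes carry almost all generated samples. Once they have left the cloud, their further motion has negligible cost.

The three cases correspond to the most expensive part of the merging. It is the coarsest scale when $d<p$ and the finest scale when $d>p$. When $d=p$, all scales contribute equally.

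### 4.3 Overfitting and Underfitting

The two theorems give a dichotomy.

**Corollary 1.** *Let $h\to0$ with $\Lambda_0\le\Lambda\le h^{-\kappa}$, and consider $(m,\Lambda)$-regular errors with $\mathcal L(\epsilon)\le L_h$.*

*(a) If $L_h/\mathcal L_\star\to0$, then for every such sequence $\|Z_0-Z_0^*\|/\sqrt h\to0$ in probability, and $\operatorname{dist}(Z_0,\mathcal X)/\sqrt h$ is tight.*

*(b) If $L_h/\mathcal L_\star\to\infty$, then every law on $\{\|z\|\le M\}$ is the weak limit of $Z_0$ for some such sequence.*

Above the threshold, training error cannot distinguish overfitting, underfitting and generalization. The same vanishing error budget permits the empirical law, an unrelated law, or a bounded population law. For fixed $\Lambda$, some examples are:

| Smoothness | Dimension | Order of $\mathcal L_\star$, with $S=\log(1/h)$ |
|---|---|---|
| $m=1$ | any $d$ | $S^{-(d+1)}$ |
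| $m=2$ | $d\le3$ | $S^{-1-d/2}$ |
| $m=2$ | $d=4$ | $S^{-3}(\log S)^4$ |
| $m=2$ | $d\ge5$ | $S^{-3}$ |

For Lipschitz errors the exponent grows linearly in $d$. For every fixed $m>1$ it stays bounded.

Smoothness can also be imposed on the network instead of its error.

**Corollary 2.** *Theorem 1 holds if $\widehat F$, in place of $\epsilon$, is $(m,\Lambda)$-regular. If in addition $\Lambda\ge(\log S)^{m+1}$ in Theorem 2, its two bounds can be achieved with $\widehat F$ being $(m,\Lambda)$-regular.*

## 5 Conclusion and Future Work

We have found the order of training error at which memorization stops being forced, for every dimension and every Hölder order $m\ge1$. The results are worst-case statements for a fixed training set as $h\to0$, and they do not say which errors an optimizer produces. It remains open how the constants depend on $n$ and $d$. Samplers whose noise level $\zeta$ does not vanish at $t=0$ are also outside our analysis.

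## References

- Albergo, M.; Boffi, N.; Vanden-Eijnden, E. 2023. Stochastic interpolants: a unifying framework for flows and diffusions. arXiv:2303.08797.
- Baptista, R.; Dasgupta, A.; Kovachki, N.; Oberai, A.; Stuart, A. 2025. Memorization and regularization in generative diffusion models. arXiv:2501.15785.
- Benton, J.; Deligiannidis, G.; Doucet, A. 2023. Error bounds for flow matching methods. arXiv:2305.16860.
- Cont, R. 2026. Probability flow ODEs in score-based and reflected diffusion models. arXiv:2610.03846.
- Crippa, G.; De Lellis, C. 2008. Estimates and regularity results for the DiPerna–Lions flow. *J. Reine Angew. Math.* 616.
- Huang, D. Z.; Huang, J.; Lin, Z. 2024. Convergence analysis of probability flow ODE for score-based generative models. arXiv:2404.09730.
- Jerrard, R.; Maor, C. 2019. Vanishing geodesic distance for right-invariant Sobolev metrics on diffeomorphism groups. arXiv:1805.01410.
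- Li, Y.; Lin, S.; Yu, Z. 2026. A theoretical analysis of memory and overfitting phenomena in stochastic interpolation models. arXiv:2606.08554.
- Liao, Z. 2026. Terminal localization of empirical reverse diffusions under singular score errors. arXiv:2610.40374.
- Liu, K.; Zuazua, E. 2025. A PDE perspective on generative diffusion models. arXiv:2511.05940.
- Michor, P.; Mumford, D. 2005. Vanishing geodesic distance on spaces of submanifolds and diffeomorphisms. *Doc. Math.* 10.
- Somepalli, G.; et al. 2023. Understanding and mitigating copying in diffusion models. *NeurIPS*.
- Song, K.; et al. 2025. Selective underfitting in diffusion models. Preprint.
- Wan, Z.; Wang, Q.; Mishne, G.; Wang, Y. 2025. Elucidating flow matching ODE dynamics with respect to data geometries and denoisers. arXiv:2412.18730.
- Xia, Q. 2003. Optimal paths related to transport problems. *Commun. Contemp. Math.* 5.
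- Yoon, T.; Choi, J. Y.; Kwon, S.; Ryu, E. 2023. Diffusion probabilistic models generalize when they fail to memorize. ICML workshop paper.
- Zhou, Y. 2026. Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757.

## Appendix: Theoretical Proofs for the Main Text

We repeatedly use one interpolation fact. If $\|\nabla^lf\|\le V\varrho^{-l}$ on a convex set for $1\le l\le\lceil m\rceil$, then $[f]_a\le2V\varrho^{-a}$ there for $1\le a\le m$. To see this, treat pairs of points at distance below and above $\varrho$ separately.

### A.1 Proof of Proposition 1

**Part (a).** We have $\zeta_k/k\le\sigma\sqrt{h/k}$, and these numbers sum to at most $2\sigma$. For small $h$, $r_k\in[1/4,1]$ and $\log r_k=-1/(2k)-\zeta_k/k+O(k^{-2})$. Summation gives the bounds on $s_k$.

The derivative $\nabla^l\bar X_k$ equals $(\alpha_k/t_k)^l$ times the cumulant of order $l+1$ of the softmax distribution on $\mathcal X$. In particular,

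$$\nabla\bar X_k\succeq0,\qquad\|\nabla^l\bar X_k\|\le C_lt_k^{-l}.\tag{2}$$

Since $q_k\ge0$, the map $z\mapsto r_kz+q_k\bar X_k(z)$ multiplies distances by at least $r_k$. Given the $\xi_j$, the map $Z_K\mapsto Z_k^*/s_k$ therefore does not decrease distances, so taking preimages does not increase Lebesgue measure. The density bound follows because $Z_K$ has density at most 1.

**Local coordinates.** Let $\Delta=\min_{i\ne j}\|X_i-X_j\|$, with $\Delta=1$ if $n=1$. Let $B_{i,k}$ be the closed ball of radius $\Delta/4$ about $\alpha_kX_i$. For $t_k\le1/4$ these balls are disjoint, and $B_{i,k}$ is at distance at least $\Delta/2$ from every other center. Hence, on $B_{i,k}$,

$$\rho_{t_k}(z)\le t_k^{-d/2}e^{-\|z-\alpha_kX_i\|^2/2t_k},\qquad\|\nabla^l(\bar X_k-X_i)\|\le C_le^{-c/t_k}\quad(l\ge0).\tag{3}$$

For any fixed $R'$, use (3) when $t_k$ is small and (2) otherwise. This gives, for all $k\ge1$ and $l\ge1$,

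$$\|\nabla^l\bar X_k(z)\|\le C_{l,R'}\,t_k\qquad\text{if }\|z-\alpha_kX_i\|\le R's_k.\tag{4}$$

For a given $i$, define

$$Y_k=\frac{Z_k-\alpha_kX_i}{s_k},\qquad u_k(y)=-\frac{t_k}{s_{k-1}}\,\epsilon_k(\alpha_kX_i+s_ky),$$

and define $Y_k^*$ in the same way from $Z_k^*$. We write $Y_k^{(i)}$ when the index matters. Since $r_k\alpha_k+q_k=\alpha_{k-1}$, equation (1) becomes

$$Y_{k-1}=Y_k+\frac1ku_k(Y_k)+e_k+g_k,\tag{5}$$

where $e_k=q_k(\bar X_k(Z_k)-X_i)/s_{k-1}$ and $g_k=\sqrt{2\zeta_kh}\,\xi_k/s_{k-1}$. Using $q_k\le Ch/t_k$, we get

$$\|e_k\|\le Che^{-c/t_k}\ \text{ if }Z_k\in B_{i,k}\text{ and }t_k\le\tfrac14,\qquad\sum_{j\le k}\mathbb E\|g_j\|^2\le C\sigma\sqrt{t_k}.\tag{6}$$

**Part (b).** Fix $t_*\in(0,1/4]$ and put $k_*=\lfloor t_*/h\rfloor$. On $[t_*/2,1]$ the drift is continuous and uniformly Lipschitz in space, and the noise is additive with a continuous coefficient. By Doob's and Grönwall's inequalities, the Euler scheme converges there, uniformly in probability, to the process with marginals $\rho_t$.

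Consequently there is $R_1$, independent of $t_*$, such that for small $h$ we have $\|Y^*_{k_*}\|\le R_1$ for some $i$ with probability at least $1-\delta/3$.

Choose $t_*$ so small that, over the range $k\le k_*$:

- $(R_1+1)s_k\le\Delta/4$;
- the bounds on $\|e_k\|$ in (6) sum to at most $1/2$;
- all partial sums $g_{k_*}+\dots+g_k$ have norm at most $1/2$, with probability at least $1-\delta/3$.

The last condition follows from (6) and Doob's inequality. On both good events, induction in (5) gives $\|Y_k^*\|\le R_1+1$ for all $k\le k_*$. Finally, $\max_{k\ge k_*}\|Z_k^*\|$ is tight and $s_k\ge c\sqrt{t_*}$ for $k\ge k_*$. A large enough $R$ covers this range with probability at least $1-\delta/3$. ∎

### A.2 Proof of Proposition 2

Since $\alpha_K=\zeta_K=0$, the function $\bar X_K$ is constant and $r_K=1-h/2$. Thus $Z^*_{K-1}$ is Gaussian with covariance $(1-h/2)^2I_d$. Every component of $\rho_{1-h}$ has the strictly smaller covariance $(1-h)I_d$, so the density ratio diverges at infinity. ∎

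### A.3 Proof of Theorem 1

The following lemma takes the place of concentrability. It makes no assumption on the law of $Y$.

**Lemma 1.** *Let $B$ be the closed ball of radius $R+2$ about the origin. Suppose $[u]_m\le\Lambda$ on $B$, and put $E=\int_B\|u\|^2$. Let $Y,Y^*,D$ be random variables, where $Y^*$ has density at most 1. Let $0<D_-<D_+\le1$, and let $A$ be an event on which*

$$\|Y^*\|\le R,\qquad\|Y-Y^*\|\le D,\qquad D_-\le D\le D_+.$$

*Then, with $W=\max\{D_-^{d/p-1},D_+^{d/p-1}\}$,*

$$\mathbb E\Big[\mathbf 1_A\frac{\|u(Y)\|}{D}\Big]\le C\Big(\frac{\sqrt E}{D_-}+W(\Lambda^{d/m}E)^{1/p}\Big).$$

*Proof.* Let $\|y\|\le R+1$ and $0<\varrho\le1$. On $B(y,\varrho)$, the function $u$ is within $C\Lambda\varrho^m$ of its Taylor polynomial at $y$ of degree $\lceil m\rceil-1$. Equivalence of norms on polynomials gives

$$\|u(y)\|\le C_0\big(\varrho^{-d/2}\|u\|_{L^2(B(y,\varrho))}+\Lambda\varrho^m\big).$$

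When $u(y)\ne0$, choose $\varrho(y)=\min\{1,(\|u(y)\|/2C_0\Lambda)^{1/m}\}$. Then

$$\|u(y)\|^2\varrho(y)^d\le4C_0^2\int_{B(y,\varrho(y))}\|u\|^2.$$

Go through the dyadic ranges of $\|u(y)\|$ in decreasing order. In each range, select a maximal family of balls $B(y,\varrho(y))$ disjoint from one another and from those already selected. Denote the selected centers by $y_l$, and put $\varrho_l=\varrho(y_l)$ and $v_l=\|u(y_l)\|$. By disjointness,

$$\sum_lv_l^2\varrho_l^d\le CE,\qquad\sum_l\varrho_l^d\le C.\tag{7}$$

Every ball $B(y,\varrho(y))$ meets a selected ball with $\|u(y)\|\le2v_l$, and then $\varrho(y)\le2\varrho_l$. We can therefore partition $\{\|y\|\le R+1,\ u(y)\ne0\}$ into measurable sets $U_l$ on which $\|y-y_l\|\le3\varrho_l$ and $\|u\|\le2v_l$. For $x\ge\varrho_l$,

$$\mathbb P(A,\ Y\in U_l,\ D\le x)\le\mathbb P(\|Y^*-y_l\|\le4x)\le Cx^d.\tag{8}$$

By (7), (8) and Cauchy–Schwarz, the events $A\cap\{Y\in U_l,\ D\le\varrho_l\}$ contribute at most $C\sum_lv_l\varrho_l^d/D_-\le C\sqrt E/D_-$.

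It remains to treat the disjoint events $A_l=A\cap\{Y\in U_l,\ D>\varrho_l\}$. Put $\pi_l=\mathbb P(A_l)$. If $\pi_l>0$, then $\varrho_l<1$, and hence

$$v_l^p=(2C_0\Lambda)^{d/m}v_l^2\varrho_l^d.$$

By (8), $\mathbb P(A_l,\ D\le x)\le C(Wx)^p$ for $x\in[D_-,D_+]$. The same bound then holds for all $x>0$, because $D\in[D_-,D_+]$ on $A_l$. Therefore

$$\mathbb E[\mathbf 1_{A_l}/D]\le\int_0^\infty\min\{\pi_l,\,C(W/x)^p\}\,dx\le CW\pi_l^{1-1/p}.$$

By Hölder's inequality, (7) and $\sum_l\pi_l\le1$, these events contribute at most

$$CW\sum_lv_l\pi_l^{1-1/p}\le CW(\Lambda^{d/m}E)^{1/p}.\qquad∎$$

We now prove the theorem. Take $R$ from Proposition 1(b), fix $i$, and let $E_k=\int_B\|u_k\|^2$. For $y\in B$ we have $\rho_{t_k}(\alpha_kX_i+s_ky)\ge cs_k^{-d}$. Rescaling gives

$$\sum_kE_k/k\le C\mathcal L,\qquad[u_k]_m\le C\Lambda.$$

On $\mathcal A_i$, whenever $\|Y_k-Y_k^*\|\le1$, equations (4) and (5) give

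$$\|Y_{k-1}-Y_{k-1}^*\|\le(1+C_1h)\|Y_k-Y_k^*\|+\|u_k(Y_k)\|/k.$$

For $0<D_-<D_+\le1$, define

$$D_k=D_-+e^{C_1}\sum_{j>k}\|u_j(Y_j)\|/j.$$

Since $Y_K=Y_K^*$ and $(1+C_1h)^K\le e^{C_1}$, induction shows that $\|Y_k-Y_k^*\|\le D_k$ on $\mathcal A_i\cap\{D_k\le D_+\}$.

If $D_0>D_+$, the inequality $x\ge\log(1+x)$ gives

$$\sum_{k=1}^K\mathbf 1_{\{D_k\le D_+\}}\frac{D_{k-1}-D_k}{D_k}\ge\log\frac{D_+}{D_-}.$$

Take expectations on $\mathcal A_i$ and apply Lemma 1 to each term. Then use Hölder's inequality with the weights $1/k$, whose sum is at most $2S$. Since $p-1=1+d/m$, we obtain

$$\mathbb P\big(\mathcal A_i,\ \|Y_0-Y_0^*\|>D_+\big)\le\frac{C}{\log(D_+/D_-)}\Big(\frac{\sqrt{S\mathcal L}}{D_-}+W\big(N^{d/m}S\mathcal L\big)^{1/p}\Big).\tag{9}$$

Write $x=\mathcal L/\mathcal L_\star$, so that $S\mathcal L=x\Psi(N)$. We may assume $x\le1$. Fix a constant $b\in(0,1]$ with $bs_0\le\eta\sqrt h$, and note that $N\ge S\to\infty$.

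- If $d<p$, take $D_+=b$ and $D_-=b/2$. Then $W\le C$.
- If $d=p$, take $D_+=b$ and $D_-=N^{-d/(4m)}$. Then $W=1$, the bracket in (9) is at most $C\sqrt x+x^{1/p}\log N$, and $\log(D_+/D_-)\ge c\log N$.
- If $d>p$, take $D_-=N^{-1/(m-1)}$ and $D_+=2D_-\le b$. Then $\Psi(N)=D_-^2$ and $W^pN^{d/m}\Psi(N)\le CD_-^{d-d/m}N^{d/m}=C$.

In each case the right side of (9) is at most $Cx^{1/p}$. Sum over $i$ and use $Z_0-Z_0^*=s_0(Y_0-Y_0^*)$ and Proposition 1(b). ∎

### A.4 Proof of Theorem 2

All $o(1)$ terms refer to $h\to0$ and are uniform in $\Lambda$. We use $S\le N\le Sh^{-\kappa}$ and $\mathcal L_\star\ge N^{-d-1}$.

Set $\epsilon_k=0$ for $k>k_0:=\lfloor K^{1/3}\rfloor$, so that $Z_{k_0}=Z^*_{k_0}$. For $k\le k_0$ we define $\epsilon_k$ separately inside each $B_{i,k}$, through the rescaled field $u_k$, and set it to zero elsewhere. By (3), step $k$ and index $i$ contribute at most

$$\frac Ck\int\|u_k(y)\|^2e^{-c\|y\|^2}\,dy\tag{10}$$

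to the training error. We call $Q(\mathbf c,\varrho)=\mathbf c+[-\varrho,\varrho]^d$ a cube of radius $\varrho$.

**Step 1: Cells and destinations.** Choose $\mu'=\sum_{j=1}^{A}\mu_j\delta_{z_j}$ with $\|z_j\|\le M$ and $d_{\rm BL}(\mu,\mu')\le\delta$. Take $R$ from Proposition 1(b). Cover $\{\|y\|\le R\}$ by finitely many grid cubes of radius $\ell_0\le1$, where $nA(2\ell_0)^d\le\delta$. Call these the cells of level 0, and let $V_0$ be their total volume. Fix $\eta\in(0,1/4]$ with $2dn\eta V_0\le\delta$.

Choose a unit vector $\theta$ on which the cell centers have distinct projections. Order both the cells and the atoms $z_j$ by their projections on $\theta$. None of these choices depends on $h$ or $\Lambda$.

Let $\pi_{i,Q}=\mathbb P(Y^{(i)}_{k_0}\in Q)\le(2\ell_0)^d$ and $\pi_i=\sum_Q\pi_{i,Q}$. For small $h$ these events are disjoint up to null sets, and $\sum_i\pi_i\ge1-\delta$. Assign to $(i,Q)$ the destination $z(i,Q)=z_j$, where $j$ is the least index such that

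$$\sum_{Q'\le Q}\pi_{i,Q'}\le\pi_i(\mu_1+\dots+\mu_j).$$

For each $i$ this assignment preserves the order, and the mass sent to $z_j$ differs from $\pi_i\mu_j$ by at most $(2\ell_0)^d$.

**Step 2: Moving cubes.** Let $\chi$ be smooth, supported in $(-1,1)^d$, and equal to 1 near $[-1+\eta,1-\eta]^d$. On $Q(\mathbf c,\varrho)$ use the relative coordinate $x=(y-\mathbf c)/\varrho$. For $v\in\mathbb R^d$ and $w\in\mathbb R$, define the *patch*

$$P(y)=\nabla_y\Big[\varrho\,\chi(x)\big(\langle v,x\rangle+\tfrac w2\|x\|^2\big)\Big].$$

It equals $v+wx$ on the *core* $\|x\|_\infty\le1-\eta$, and $\|\nabla^lP\|\le C_{l,\eta}(\|v\|+|w|)\varrho^{-l}$ for $l\ge0$.

To move $Q(\mathbf c,\varrho)$ to $Q(\mathbf c',\varrho')$ at step $k$, let $u_k$ be the patch with $v=k(\mathbf c'-\mathbf c)$ and $w=k(\varrho'-\varrho)$. By (5), a sample in the core has new relative coordinate

$$x'=x+(e_k+g_k)/\varrho'.\tag{11}$$

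Cubes with disjoint interiors are moved simultaneously by adding their patches.

A *stage of length* $\tau$ consists of the fewest next steps for which $T=\sum1/k\ge\tau S$. During a stage, centers and radii move linearly between prescribed values, and step $k$ makes the fraction $1/(kT)$ of the change.

Suppose that centers and radii change by $O(H)$, that the radii are comparable to $\varrho\le1$, and that the cubes have disjoint interiors and total volume $O(V)$. Then $\|v\|+|w|\le CH/T$. The interpolation fact and rescaling give, for $1\le a\le m$,

$$t_k^{(a+1)/2}[\epsilon_k]_a\le\frac{CH}{\tau S\varrho^m},\qquad\sum_{k\text{ in the stage}}\frac1k\int\|u_k\|^2\le\frac{CVH^2}{\tau S}.\tag{12}$$

**Step 3: Scales.** For an integer $J$ and $0\le j\le J$, put

$$\Sigma_J=\sum_{l=0}^J2^{l(1-d/p)},\qquad\ell_j=2^{-j}\ell_0,\qquad\varrho_j=2^{(J-j)d/(mp)}\ell_J,\qquad\tau_j=\frac{2^{(J-j)(1-d/p)}}{10\,\Sigma_J}.$$

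Since $d/(mp)=1-2/p$, we have $\varrho_j\le\ell_j$ and $\varrho_j\le\varrho_{j-1}\le2\varrho_j$. Also $\sum_j\tau_j=1/10$, and substitution gives

$$\frac{\ell_j}{\tau_j\varrho_j^m}=10\,\Sigma_J\ell_J^{1-m},\qquad\Big(\frac{\varrho_j}{\ell_j}\Big)^d\frac{\ell_j^2}{\tau_j}=100\,\Sigma_J^2\ell_J^2\,\tau_j.\tag{13}$$

Let $J$ be the largest integer with $C_22^{J(m-1)}\Sigma_J\le N$, where $C_2$ is a large constant fixed in Step 5. The quantity $2^{J(m-1)}\Sigma_J$ lies between $2^{2Jm/p}$ and $2^{Jm+1}$, and it grows by a bounded factor when $J$ increases by one. Hence

$$2^{J(m-1)}\Sigma_J\asymp N,\qquad cN^{1/m}\le2^J\le CN^{p/(2m)}.\tag{14}$$

We now compare the three cases.

- If $d<p$, then $\Sigma_J\asymp2^{J(1-d/p)}$ and $N\asymp2^{2Jm/p}$.
- If $d=p$, then $\Sigma_J\asymp\log N$, $2^{J(m-1)}\asymp N/\log N$, and $2/(m-1)=d/m=d-2$.
- If $d>p$, then $\Sigma_J\asymp1$ and $N\asymp2^{J(m-1)}$.

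In each case it follows that

$$4^{-J}\Sigma_J^2\asymp\Psi(N).\tag{15}$$

**Step 4: Merging.** Subdivide the cells dyadically, so that cells of level $j$ have radius $\ell_j$. For $j=J,\dots,1$, run the following stage of length $\tau_j$. For each cell of level $j-1$, with center $\mathbf c$, and each $\omega\in\{\pm1\}^d$, move

$$Q(\mathbf c+\ell_j\omega,\ \varrho_j)\quad\text{to}\quad Q\big(\mathbf c+\tfrac14\varrho_{j-1}\omega,\ \tfrac14\varrho_{j-1}\big).$$

Every intermediate cube has the form $Q(\mathbf c+\ell\omega,\varrho)$ with $\varrho\le\ell\le\ell_j$ and $\varrho\in[\varrho_j/4,\varrho_j]$. It thus stays in its own cell of level $j$, so interiors remain disjoint. The $2^d$ final cubes fill $Q(\mathbf c,\varrho_{j-1}/2)$, the concentric half of the cube moved next.

Estimate (12) applies with $H=\ell_j$ and $V=(\varrho_j/\ell_j)^d$. By (10), (13) and (15), these stages cost at most $C\mathcal L_\star$ in total.

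**Step 5: Leaving the cloud.** Put $G=\lceil(\log N)^{2/3}\rceil$ and $\mathbf 1=(1,\dots,1)$. For a cell $Q$ of level 0 with center $\mathbf c$, let $v_Q=4\cdot\mathbf 1+z(i,Q)/(2M)$. For $l=1,\dots,G$, run a stage of length $2^{-l}\tau_0$ that moves

$$Q\big(\mathbf c+(l-1)v_Q,\ 2^{l-1}\varrho_0\big)\quad\text{to}\quad Q\big(\mathbf c+lv_Q,\ 2^{l-1}\varrho_0\big).$$

Each final cube is again the concentric half of the next initial cube.

The assignment preserves order along $\theta$, so the centers stay at least a fixed distance apart. By (14), the radii are at most $2^{G-2J/p}=o(1)$. The cubes are therefore disjoint.

In stage $l$ they lie in $\{\|y\|\ge3l-C\}$. By (10), (12), and the case $j=0$ of (13), the cost is at most

$$\frac{C\varrho_0^d}{\tau_0S}\sum_{l\ge1}2^{l(d+1)}e^{-cl^2}\le C\mathcal L_\star.$$

In both Steps 4 and 5, equations (12) and (13) give

$$t_k^{(a+1)/2}[\epsilon_k]_a\le C'\,2^{J(m-1)}\Sigma_J/S\le(C'/C_2)\Lambda,$$

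where $C'$ does not depend on $C_2$. We take $C_2=C'$.

We must check that enough steps are available. The steps $K^{1/5}<k\le k_0$ have $\sum1/k=\frac2{15}S+o(1)$. The stages need at most $S/10$, plus a rounding excess of at most $(J+G)K^{-1/5}=o(1)$. They therefore end at an index $k_1\in[K^{1/5},K^{1/3}]$. In the original coordinates, all cubes so far lie within $CGh^{1/3}=o(1)$ of $\alpha_kX_i$, and hence inside $B_{i,k}$.

**Step 6: Magnification and the last step.** From now on use a fixed cutoff with $\eta=1/4$. Let $\ell_*=\Delta/(24\sqrt d)$ and $\lambda_k=G(k_1/k)^\beta$, where $\beta$ is determined by $\lambda_1s_1=\ell_*$. Then $\beta=(\frac12+o(1))S/\log k_1\in[1,3]$. For $k=k_1,\dots,2$, move

$$Q(4\lambda_k\mathbf 1,\ 2\lambda_k)\quad\text{to}\quad Q(4\lambda_{k-1}\mathbf 1,\ 2\lambda_{k-1}).$$

In this range $\zeta_k\le1/2$, so $r_k\ge1-1/k$ and $\lambda_ks_k\le\lambda_{k-1}s_{k-1}\le\ell_*$. The cubes thus stay inside $B_{i,k}$.

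We have $k(\lambda_{k-1}-\lambda_k)\le14\lambda_k$ and $\lambda_k\ge1$, so

$$t_k^{(a+1)/2}[\epsilon_k]_a\le C\lambda_k^{1-a}\le C.$$

The cubes lie in $\{\|y\|\ge2\lambda_k\}$, and $\lambda_k\ge G$. By (10), the cost is at most $CSe^{-cG^2}=o(\mathcal L_\star)$.

At $k=1$ we work in the original coordinates. Let $-h\epsilon_1$ be the sum over $i$ of the patches on $Q(\alpha_1X_i+4\ell_*\mathbf 1,\,2\ell_*)$ with

$$v=-X_i-4r_1\ell_*\mathbf 1,\qquad w=4M-2r_1\ell_*.$$

If $Z_1$ lies in the core with relative coordinate $x$, then (1) gives

$$Z_0=4Mx+s_0(e_1+g_1).\tag{16}$$

Here $[\epsilon_1]_a\le C/h\le Ct_1^{-(a+1)/2}$. By (3), the cost is at most $Ch^{-1-d/2}e^{-c/h}=o(\mathcal L_\star)$.

The two regularity constants in this step depend only on $\mathcal X,d,m,\sigma,M$. Let $\Lambda_0\ge1$ exceed both. Then the whole error is $(m,\Lambda)$-regular, and $\mathcal L(\epsilon)\le C\mathcal L_\star$.

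**Step 7: Following the sample.** The radii $\varrho'$ in (11) are deterministic and common to all cubes at a given step. By (14), they are at least $cN^{-p/(2m)}$.

Since $t_{k_0}\le h^{2/3}$, estimate (6) shows that the terms $\|e_k\|/\varrho'$ sum to $o(1)$ while the sample stays in the cubes. The independent centered terms $g_k/\varrho'$ have total variance at most

$$C\sigma h^{1/3}N^{p/m}\le C\sigma h^{1/3}N^{d+2}=o(1),$$

by the choice of $\kappa$. By Doob's inequality, with probability $1-o(1)$ their sums over all blocks of consecutive steps are uniformly $o(1)$. We work on this event.

The first cubes moved are the cells of level $J$, because $\varrho_J=\ell_J$. By Proposition 1 and the choice of $\eta$, with probability at least $1-2\delta$ some $Y^{(i)}_{k_0}$ lies in such a cell with $\|x\|_\infty\le1-2\eta$. Let $Q$ be the cell of level 0 that contains it.

By induction in (11), a sample that starts a stage with $\|x\|_\infty\le1-2\eta$ stays in the core throughout the stage. It then starts the next stage with $\|x\|_\infty\le1/2\le1-2\eta$. After Step 5 it therefore satisfies $Y_{k_1}=Gv_Q+O(1)$.

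Its relative coordinate in the first cube of Step 6 is $z(i,Q)/(4M)+o(1)$, which lies well inside the core. Equation (11) preserves this coordinate up to $o(1)$, and (16) gives

$$Z_0=z(i,Q)+o(1).$$

It remains to add up the errors in $d_{\rm BL}$. The excluded events contribute $2\delta+o(1)$. The rounding in Step 1, the missing mass $1-\sum_i\pi_i$, and the replacement of $\mu$ by $\mu'$ each contribute at most $\delta$. The total is at most $6\delta$ for small $h$, and replacing $\delta$ by $\delta/6$ finishes the proof. ∎

### A.5 Proof of Corollary 1

Part (a) follows from Theorem 1 and Proposition 1, since $\delta$ and $\eta$ are arbitrary. For part (b), fix $\delta$. For all small $h$, the error in Theorem 2 satisfies $\mathcal L(\epsilon)\le C\mathcal L_\star\le L_h$. Now let $\delta$ tend to zero sufficiently slowly with $h$. ∎

### A.6 Proof of Corollary 2

The proof of Theorem 1 uses $[\epsilon_k]_m$ only on the balls $\|z-\alpha_kX_i\|\le(R+2)s_k$. There, (4) gives $[F_k^*]_m\le C/t_k$. Regularity of $\widehat F$ therefore implies $[\epsilon_k]_m\le C\Lambda t_k^{-(m+1)/2}$ on these balls, which suffices.

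For the second claim, let $k_2=\lfloor K(\log N)^{-3/2}\rfloor$, which exceeds $k_0$ for small $h$. Let $\phi$ be a smooth cutoff, equal to 1 on $\|z\|\le\Delta/4$ and supported in $\|z\|<\Delta/3$. Define $\widetilde F$ from $F^*$ by replacing $\bar X_k(z)$ with $\sum_iX_i\phi(z-\alpha_kX_i)$ for $k\le k_2$.

For $k\le k_2$ we have $[\widetilde F_k]_a\le C/t_k$. For $k>k_2$, estimate (2) and the hypothesis $\Lambda\ge(\log S)^{m+1}$ give

$$t_k^{(a+1)/2}[\widetilde F_k]_a\le Ct_k^{-(m+1)/2}\le C(\log N)^{3(m+1)/4}\le C\Lambda^{3/4}.$$

So $\widetilde F$ is $(m,\Lambda/2)$-regular for small $h$. By (3) and the Gaussian tail bound outside the balls $B_{i,k}$,

$$\mathcal L(\widetilde F-F^*)\le Ce^{-c(\log N)^{3/2}}=o(\mathcal L_\star).$$

For the sampler driven by $\widetilde F$, equation (5) holds with $u_k=0$ and $e_k=0$ inside $B_{i,k}$ when $k\le k_2$. For each $i$, define

$$\widetilde Y=Y^*_{k_2}+\sum_{k_0<k\le k_2}g_k.$$

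This variable has density at most 1. By (6), with probability $1-o(1)$ all partial sums of these $g_k$ have norm at most 1. Hence $\|\widetilde Y\|\le R+1$ for some $i$ with probability at least $1-\delta-o(1)$. On the same noise event, for small $h$, we have $Y_{k_0}=\widetilde Y$ whenever $\widetilde Y$ lies in a given bounded set.

The construction of Section A.4 therefore applies with $\widetilde Y$, $R+1$ and $\Lambda/2$ in place of $Y_{k_0}$, $R$ and $\Lambda$. Adding its field to $\widetilde F$ gives an $(m,\Lambda)$-regular drift that satisfies both bounds. ∎
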